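\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The exact sure screening boundary for Gini distance correlation without tail or balance conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
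Sang and Dang proposed to screen $r$ groups of predictors by their Gini distance correlation (GDC) with a categorical response. Their sure screening theorem assumes sub-exponential predictors, classes of comparable size and signals of order $n^{-\kappa}$ with $\kappa<1/2$. We remove the tail and balance conditions and determine the weakest signal that can be screened. Let $p_*$ be the smallest class probability and $d$ the model size. For sparse models and weak signals, the boundary is
\[
\rho^*=\frac{1-2p_*}{p_*(1-p_*)\log\{(1-p_*)/p_*\}}\cdot\frac{\log(r/d)}{n}.
\]
Above $(1+\varepsilon)\rho^*$, the sample GDC has the sure screening property once a few outlying observations are deleted. The active groups need only a finite mean, with no uniform bound, and the group dimensions are arbitrary. At $(1-\varepsilon)\rho^*$ every procedure fails, even for binary predictors. We also sharpen the uniform convergence bound of Sang and Dang, both for their statistic and, under second moments only, for the trimmed one.
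\end{abstract}

\noindent{\bf Keywords:} Gini distance correlation; Group screening; Heavy tails; Kearns--Saul inequality; Minimax boundary; Sure independence screening; Unbalanced classes.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62H30, 62C20, 60E15

\section{Introduction}

Sure independence screening \cite{Fan08} reduces an ultrahigh-dimensional problem by ranking the predictors with a marginal index. Model-free indices include the distance correlation \cite{Li12} and, for a categorical response, the mean variance index \cite{Cui15}. Sang and Dang \cite{SD23} used the Gini distance correlation (GDC) of \cite{Dang21}, which applies to whole groups of predictors. They assume sub-exponential predictors, $O(n^\tau)$ classes of comparable size, and a GDC of order at least $n^{-\kappa}$ for each active group. Their main theorem then allows $r$ groups with
\begin{equation}\label{old}
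\log r=O(n^\omega),\qquad \omega<\min\{(1-2\kappa)/3,\ 1-2\kappa-\tau\}.
\end{equation}

Several authors have weakened tail conditions in screening. One approach changes the index, through a transformation of the data \cite{DH12} or a bounded kernel \cite{Zhang19,Roy22}. For two classes, Roy et al.\ \cite{Roy22} obtain sure screening with a bounded energy distance when $\omega<1-2\kappa$. The signal condition then concerns the new index rather than the GDC. Another approach keeps the index and changes its estimator. Ma, Ke and Ren \cite{Ma22} truncate the distances in the sample distance correlation. Dedecker, Taupin and Tocquet \cite{Ded25} studentize marginal slopes and assume six or more moments. For a single two-sample test, it is known that a quadratic discrepancy can be detected at order $1/n$; see, for example, \cite{BG22}. To our knowledge, no earlier result identifies the smallest GDC that can be screened, or proves sure screening for every distribution at which the GDC is defined.

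In this paper we do both. For each group we delete the few observations with the largest median distance to the sample, and compute the usual sample GDC from the rest. The procedure has the following properties.
\begin{enumerate}
\item It needs no tail condition. An active group needs a finite mean, so that its GDC exists. A group independent of the response needs no moment at all.
\item It needs no balance condition. The boundary depends on the class probabilities only through the smallest one.
\item It is minimax optimal, including the constant, for sparse models and weak signals. In the setting of (\ref{old}), it allows all $\kappa<1-\tau$ and $\omega<1-\kappa-\tau$.
\end{enumerate}
The lower bound uses binary predictors. The boundary is therefore the same with and without the tail condition of \cite{SD23}.

We use several known ideas. The reading of energy statistics as an analysis of variance in a Hilbert space goes back to \cite{Sch38,RS10,Sej13}. Trimming a number of points proportional to the logarithm of the inverse error probability comes from robust mean estimation \cite{LM21}, and median distances are used in \cite{RC93,HS16}. The constant in the boundary comes from the inequality of Kearns and Saul \cite{KS98,BK13}. For equal classes, it also appears in the entropy inequality of Achlioptas and Naor \cite{AN05}.

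Section \ref{sec:main} defines the procedure and states the results. Section \ref{sec:ex} gives examples, one of which shows why trimming is needed. Section \ref{sec:con} discusses what remains open. The proofs are in the Appendix.

\section{Grouped feature screening without tail conditions}\label{sec:main}

Let $Y$ take the values $1,\dots,K$, $K\ge2$, with probabilities $p_k>0$, and put $p_*=\min_kp_k$. The predictors form $r$ groups $\bi X_{(l)}\in\mathbb R^{q_l}$, with arbitrary dependence between groups. We observe $n$ independent copies $(\bi X_i,Y_i)$. The whole distribution, including $K$, $r$ and $q_l$, may change with $n$. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Trimmed Gini distance correlation}

Let $\Delta_l=\E\|\bi X_{(l)1}-\bi X_{(l)2}\|$, and let $\Delta_{l|k}$ be the same mean distance for two independent observations from class $k$. When $0<\Delta_l<\infty$, the Gini covariance and the GDC \cite{Dang21} are
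\[
\gCov_l=\Delta_l-\sum_{k=1}^Kp_k\Delta_{l|k},\qquad \rho_l=\gCov_l/\Delta_l\in[0,1].
\]

Fix a group $l$ and an integer $0\le m<n/2$. Let $R_i$ be the $(\lfloor n/2\rfloor+1)$-th smallest of the $n$ distances $\|\bi X_{(l)i}-\bi X_{(l)j}\|$, $1\le j\le n$. Delete the $m$ observations with the largest $R_i$, breaking ties by index. This step does not use the labels. Let $S$ be the set of remaining indices, and let $S_k=\{i\in S:Y_i=k\}$. Write $U(J)$ for the average of $\|\bi X_{(l)i}-\bi X_{(l)j}\|$ over pairs $i<j$ in $J$. The trimmed GDC is
\begin{equation}\label{trim}
\hat\rho_l^{(m)}=\frac{U(S)-\sum_{k=1}^K(|S_k|/|S|)\,U(S_k)}{U(S)}.
\end{equation}
We set it to zero if $U(S)=0$ or some $|S_k|<2$. It is scale invariant and takes $O(n^2)$ operations once the distances are known. For $m=0$ it is the statistic $\hat\rho_l$ of \cite{SD23}. In that case we write $\widehat{\gCov}_l$ and $\hat\Delta_l$ for its numerator and denominator.

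\subsection{The sure screening boundary}

As in \cite{SD23}, the active set $\cA$ consists of the groups on which the conditional distribution of $Y$ given $\bi X$ depends, and $\cI$ is its complement. We assume that $s=|\cA|\ge1$ and that $0<\Delta_l<\infty$ for $l\in\cA$. Let
\[
\cN=\{l:\bi X_{(l)}\text{ is independent of }Y\}.
\]
Under the partial orthogonality condition discussed in \cite{SD23}, $\cI\subseteq\cN$. Define
\[
\lambda(x)=\frac{x(1-x)}{1-2x}\log\frac{1-x}{x}\quad(0<x<1/2),\qquad \lambda(1/2)=1/2,
\]
and write $\lambda=\lambda(p_*)$. We check in the Appendix that
\begin{equation}\label{lam}
p_*\log(1/p_*)\le\lambda\le2p_*\log(1/p_*).
\end{equation}
Let $\hat p_k$ be the class frequencies in the full sample, let $\hat p_*=\min_k\hat p_k$, and let $\cE_\eta=\{\max_k|\hat p_k/p_k-1|\le\eta\}$. This event is common to all groups. For $0<\eta\le1$, Chernoff's bound gives
\begin{equation}\label{E}
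P(\cE_\eta^c)\le2K\exp(-\eta^2np_*/3).
\end{equation}

We begin with two finite-sample bounds whose constants do not depend on the distribution of the predictors.

\begin{theorem}\label{thm:tail}
Let $np_*\ge4$, $0<\eta\le1/4$ and $0\le m\le\eta np_*$.

(a) If $l\in\cN$, then for every $t>0$,
\[
P\left(\cE_\eta,\ \ \hat\rho_l^{(m)}\ge\frac1{1-2\eta}\Big(\sqrt{\frac t{n\lambda}}+\sqrt{\frac2{np_*}}\Big)^2\right)\le e^{-t}.
\]

(b) If $0<\Delta_l<\infty$ and $m\ge1$, then
\[
P\left(\cE_\eta,\ \ \hat\rho_l^{(m)}<(1-4\eta)\rho_l-\frac{Cm}{\eta np_*}\right)\le4e^{-\eta^2m/216}.
\]
\end{theorem}

For a model size $1\le d<r$, put
\[
L=\log(r/d),\qquad \rho^*=\frac{L}{n\lambda}.
\]
The asymptotic results use two conditions.
\begin{description}
\item[A1] $np_*/\log K\to\infty$.
\item[A2] $L/\log(1/p_*)\to\infty$.
\end{description}
Condition \textbf{A1} ensures that all class probabilities can be estimated. For fixed class probabilities, \textbf{A2} only says that $d=o(r)$. By (\ref{lam}), \textbf{A2} is equivalent to $np_*\rho^*\to\infty$. For a fixed $\varepsilon\in(0,1)$, we select
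\[
\hat\cA=\Big\{l:\hat\rho_l^{(m)}\ge\frac{(1+\varepsilon/2)L}{n\lambda(\hat p_*)}\Big\},
\]
with $\hat\cA$ empty if $\hat p_*=0$. We also consider the set $\hat\cA^*$ of the $d$ groups with the largest $\hat\rho_l^{(m)}$.

\begin{theorem}[Sure screening]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Assume \textbf{A1} and \textbf{A2}. Let $m\to\infty$ be nonrandom with $m\ge C_0\varepsilon^{-2}\log s$, and suppose that
\begin{equation}\label{signal}
\min_{l\in\cA}\rho_l\ge(1+\varepsilon)\rho^*+\frac{C_0m}{\varepsilon np_*}.
\end{equation}
Then
\[
P\big(\cA\subseteq\hat\cA\ \text{ and }\ |\hat\cA\cap\cN|\le d/2\big)\to1.
\]
In particular, if at most $\lceil d/2\rceil$ groups lie outside $\cN$, then $P(\cA\subseteq\hat\cA^*)\to1$. If $\cI\subseteq\cN$ and we take $d=1$ in $L$, then $P(\hat\cA=\cA)\to1$, which also gives ranking consistency.
\end{theorem}

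Call the model \emph{sparse} if $\log s=o\{L/\log(1/p_*)\}$. For a sparse model, any $m$ with $\log(2s)\ll m\ll L/\log(1/p_*)$ makes the last term of (\ref{signal}) equal to $o(\rho^*)$. For example, $m=\lceil\log^2n\rceil$ works whenever $s\le n$ and $L\gg\log^3n$. This covers $\log r\asymp n^\omega$ with $s,d\le n$. For general $s$, take $m=\lceil C_0\varepsilon^{-2}\log s+(np_*\rho^*)^{1/2}\rceil$. The right side of (\ref{signal}) is then
\begin{equation}\label{two}
\{1+\varepsilon+o(1)\}\rho^*+C_0^2\varepsilon^{-3}\,\frac{\log s}{np_*}.
\end{equation}
The next theorem shows that the first term of (\ref{two}) has the best constant and the second has the best order.

\begin{theorem}[Lower bound]\label{thm:low}
Let the class probabilities and group dimensions be given, and assume \textbf{A2}. Let $\tilde\cA$ be any rule that selects at most $d$ groups. It may be randomized and may use the class probabilities. In each case below, there is a sequence of distributions with $\{0,1\}$-valued predictors and $\cI=\cN$ under which $P(\cA\subseteq\tilde\cA)\to0$.

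(a) Suppose $\rho^*\le1$ and $\min(\rho^*,p_*)\to0$. The distributions have one active group, with GDC $(1-\varepsilon)\rho^*$.

(b) Suppose $s\to\infty$, $s\le r/2$ and $\log s\le2np_*$. The distributions have $s$ active groups, each with GDC at least $\log s/(8np_*)$.
\end{theorem}

Thus $\rho^*$ is the exact minimax boundary over sparse models whenever $\rho^*\to0$. If $p_*\to0$, it remains exact for signals of constant size. With signals of order $n^{-\kappa}$, $0<\kappa<1-\tau$, the largest possible order of $L$ is $n^{1-\kappa}$ for fixed classes. It is $n^{1-\kappa-\tau}\log n$ when $p_*\asymp n^{-\tau}$ with $\tau>0$.

\subsection{Uniform convergence}

The theorem of \cite{SD23} also bounds the estimation error, which matters when inactive groups are correlated with $Y$. Part (a) below is a self-normalized inequality for the untrimmed statistic. It needs only a finite mean.

\begin{theorem}\label{thm:unif}
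There is an absolute constant $c_0>0$ with the following property. Let $0<\Delta_l<\infty$, let $t\ge1$ be an integer, and suppose $x=t/(np_*)\le c_0$. Each statement below holds with probability at least $1-6Ke^{-t}$.

(a) $|\widehat{\gCov}_l-\gCov_l|\le C(\Delta_l+\hat\Delta_l)(\sqrt{\rho_lx}+x)$.

(b) Suppose $\E\|\bi X_{(l)1}-\bi X_{(l)2}\|^\alpha\le(M\Delta_l)^\alpha$ for some $\alpha\in(1,2]$, and $\delta=M(t/n)^{1-1/\alpha}\le c_0$. Then
\[
|\hat\rho_l^{(t)}-\rho_l|\le C(\sqrt{\rho_lx}+x+\rho_l\delta).
\]
\end{theorem}

For a direct comparison, recall the conditions of \cite{SD23}. Their \textbf{C1} implies $p_*\ge c_1n^{-\tau}$ for some $c_1>0$. Their \textbf{C2} bounds $\E\{\exp(s_0\|\bi X_{(l)}\|)\mid Y=k\}$ uniformly for some $s_0>0$. Their \textbf{C3} is $\min_{l\in\cA}\rho_l\ge2cn^{-\kappa}$ with $\kappa<1/2$. Up to polynomial factors, their error probability for one group is
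\begin{equation}\label{SD}
e^{-b_1n^{1-2\kappa-2\beta}}+e^{-b_2n^\beta}+e^{-b_3n^{1-2\kappa-\tau}},\qquad 0<\beta<1/2-\kappa.
\end{equation}
Their passage from covariance to correlation implicitly requires $\Delta_l$ to be bounded away from zero; see Example 3.2.

\begin{corollary}\label{cor}
Let $p_*\ge c_1n^{-\tau}$, where $c,c_1>0$ and $\kappa,\tau\ge0$ are fixed. The following hold for some $b_0,b>0$ that do not depend on $n$.

(a) Let $\kappa+\tau<1$, $\min_{l\in\cA}\rho_l\ge2cn^{-\kappa}$ and $m=\lfloor b_0n^{1-\kappa-\tau}\rfloor$. The set $\{l:\hat\rho_l^{(m)}\ge cn^{-\kappa}\}$ contains $\cA$ with probability $1-O(se^{-bn^{1-\kappa-\tau}})$. It is disjoint from $\cN$ with probability $1-O(re^{-bn^{1-\kappa-\tau}})$.

(b) Let $2\kappa+\tau<1$ and $m=\lfloor b_0n^{1-2\kappa-\tau}\rfloor$. If $\E\|\bi X_{(l)1}-\bi X_{(l)2}\|^2/\Delta_l^2$ is uniformly bounded, then
\[
P\Big(\max_{l\le r}|\hat\rho_l^{(m)}-\rho_l|\ge cn^{-\kappa}\Big)=O\big(re^{-bn^{1-2\kappa-\tau}}\big).
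\]

(c) If \textbf{C2} holds and the $\Delta_l$ are bounded away from zero, then (a) and (b) also hold for the untrimmed statistic $\hat\rho_l$.
\end{corollary}

So the first two terms of (\ref{SD}) can be dropped, and for screening $2\kappa$ can be replaced by $\kappa$ in the third.

\begin{remark}
The untrimmed statistic also attains $\rho^*$ if its denominator behaves well on the active groups. Assume \textbf{A1}, \textbf{A2}, $\min_{\cA}\rho_l\ge(1+\varepsilon)\rho^*$, $\log(sK)=o(np_*\rho^*)$ and $\max_{\cA}\hat\Delta_l/\Delta_l\le1+o_P(1)$. Theorem \ref{thm:unif}(a) with $\log(sK)\ll t\ll np_*\rho^*$ gives $\min_{\cA}\hat\rho_l/\rho_l\ge1-o_P(1)$. Theorem \ref{thm:tail}(a) allows $m=0$, so the rest of the proof of Theorem \ref{thm:main} applies unchanged.
\end{remark}

\begin{remark}
Theorems \ref{thm:tail}, \ref{thm:main} and \ref{thm:unif} use only that $\|\bi x-\bi x'\|$ is a squared distance in a separable Hilbert space. They therefore hold for the kernel GDC of \cite{Zhang19}. With squared Euclidean distances, they hold for the $R^2$ of the analysis of variance.
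\end{remark}

\section{Examples}\label{sec:ex}

\noindent{\bf\textit{Example 3.1 (The cost of a rare class)}}

For two equal classes, $\rho^*=2L/n$. For $K\ge3$ equal classes,
\[
\rho^*=\frac{K(K-2)}{(K-1)\log(K-1)}\cdot\frac Ln.
\]
The simulation designs of \cite{SD23} include $p_*=1/3$, $0.1$ and $0.02$. The corresponding values of $n\rho^*/L$ are about $2.16$, $4.05$ and $12.6$.

\medskip
\noindent{\bf\textit{Example 3.2 (Trimming is needed)}}

Code two equal classes as $0$ and $1$. Let a scalar predictor equal $Y$ with probability $1-\theta$ and $H>1$ with probability $\theta$, the choice being independent of $Y$. Direct calculation gives
\begin{equation}\label{out}
\gCov=\frac{(1-\theta)^2}2,\qquad \rho=\frac{1-\theta}{1+\theta+4\theta(H-1)}.
\end{equation}
Take $n$ such predictors, independent given $Y$, with $\theta=n^{-2}$ and $H=1+n^2$. Each has $\rho\to1/5$. With probability tending to $1-e^{-1}$, one of them takes the value $H$ exactly once in the sample. Moving that observation from $1$ to $H$ adds $2(H-1)/n=2n$ to both terms of the numerator of (\ref{trim}) with $m=0$. Hence $\widehat{\gCov}\le1$, $\hat\Delta\ge2n$ and $\hat\rho\le1/(2n)$ for this predictor.

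After division by $H$ the predictors lie in $[0,1]$, and \textbf{C1}--\textbf{C3} hold with $\kappa=\tau=0$. These conditions alone therefore do not give sure screening for the untrimmed statistic. By Corollary \ref{cor}(a), they do for the trimmed one.

\medskip
\noindent{\bf\textit{Example 3.3 (Estimation needs a tail condition)}}

In (\ref{out}), take $H=1+\theta^{-2}$ and $\theta=o(1/n)$. Then $\rho\to0$. Yet with probability tending to one the sample coincides with that of the predictor $X=Y$, whose GDC is $1$. This is the phenomenon of Bahadur and Savage \cite{BS56}. Without a condition such as that of Theorem \ref{thm:unif}(b), no method can estimate the GDC uniformly, and no sure screening rule can be guaranteed to discard groups with a small positive GDC. For this reason Theorem \ref{thm:main} counts false selections in $\cN$.

\section{Conclusions and Discussion}\label{sec:con}

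Sure screening by the GDC needs neither light tails nor balanced classes, provided a few outlying observations are deleted. For sparse models and weak signals, the smallest signal that can be screened is $\log(r/d)/\{n\lambda(p_*)\}$, and ranking by the trimmed GDC attains it.

We have not found the exact constant for models that are not sparse, or when $p_*$ is fixed and $L$ is proportional to $n$. The least favorable predictors in Theorem \ref{thm:low} are indicators of rare events. A smaller boundary may therefore hold if one assumes both light tails and a lower bound on $\Delta_l$, and we claim no optimality in that subclass. The constants that govern $m$ are not optimized, and we have not studied its choice numerically.

\section{Appendix}

We first collect the inequalities used in the proofs. All Hilbert spaces are real and separable. In Lemma \ref{known}, part (i) is Bennett's lemma \cite[Lemma 2]{Hoe63}. Part (ii) is the Kearns--Saul inequality \cite{KS98}, proved in full in \cite{BK13}. Parts (iii) and (iv) follow from \cite[Theorems 3.4 and 3.5]{Pin94}.

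\begin{lemma}\label{known}
(i) If $\E V=0$, $\E V^2=v>0$ and $V\le b$, then $\E e^V\le(b^2e^{-v/b}+ve^b)/(b^2+v)$.

(ii) If $\zeta$ is Bernoulli$(p)$ with $0<p\le1/2$, then $\E e^{h(\zeta-p)}\le\exp[h^2p(1-p)/\{4\lambda(p)\}]$ for all real $h$.

(iii) If $V_i$ are independent centered Hilbert-valued variables with $\|V_i\|\le b$ and $\sum\E\|V_i\|^2\le v$, then $P(\|\sum V_i\|\ge y)\le2\exp\{-y^2/(2v+2by/3)\}$ for $y>0$.

(iv) For fixed vectors $v_i$ in a Hilbert space, independent uniform signs $\sigma_i$ and $t>0$, we have $P(\|\sum\sigma_iv_i\|^2>2t\sum\|v_i\|^2)\le2e^{-t}$.
\end{lemma}

We also record two properties of $\lambda(\cdot)$. With $u=\log\{(1-x)/x\}\ge0$, we have $\lambda(x)=xg(u)$, where $g(u)=u+u/(e^u-1)$. Since $e^{-u}\le u/(e^u-1)\le1$,
\[
\log(1+e^u)\le g(u)\le1+u\le2\log(1+e^u).
\]
As $1+e^u=1/x$, this proves (\ref{lam}). Next, $g\ge1$ is increasing and $g(u)-u$ is decreasing, so $g$ is $1$-Lipschitz. Hence, for $x,x'\in(0,1/2]$,
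\begin{equation}\label{cont}
x'/x\to1\quad\text{implies}\quad\lambda(x')/\lambda(x)\to1.
\end{equation}

The next lemma carries the constant $\lambda$ to any number of classes and any dimension.

\begin{lemma}\label{label}
Let $a_1,\dots,a_N$ be fixed vectors in a Hilbert space $\cH$ with $\sum\|a_i\|^2=1$. Put $\xi_{ik}=\{\ind(Y_i=k)-p_k\}/\sqrt{p_k}$ and $Z=(\sum_i\xi_{ik}a_i)_{k\le K}\in\cH^K$. Then, for $t>0$,
\[
P\big(\|Z\|\ge\sqrt{t/\lambda}+\sqrt{2/p_*}\big)\le e^{-t}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $V$ be a centered real function of $Y$ with variance $v>0$. Its largest value $v_+$ has probability at least $p_*$, so Cantelli's inequality gives $p_*\le v/(v+v_+^2)$. Thus $V\le b:=\{v(1-p_*)/p_*\}^{1/2}$. For this $b$, the bound in Lemma \ref{known}(i) equals $\E e^{h(\zeta-p_*)}$, where $\zeta$ is Bernoulli$(p_*)$ and $h=[v/\{p_*(1-p_*)\}]^{1/2}$. By Lemma \ref{known}(ii), $\E e^V\le e^{v/(4\lambda)}$. For $u\in\mathbb R^K$, the variable $\sum_ku_k\xi_{ik}$ is $u_{Y_i}/\sqrt{p_{Y_i}}$ minus its mean, so its variance is at most $\|u\|^2$. Therefore
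\begin{equation}\label{subg}
\E\exp\Big(\sum_ku_k\xi_{ik}\Big)\le\exp\{\|u\|^2/(4\lambda)\}.
\end{equation}

We now smooth the norm. Put $\gamma=(2p_*)^{-1/2}$ and $f(z)=(\gamma^2+\|z\|^2)^{1/2}$ on $\cH^K$. Concavity of the square root gives
\[
f(z+w)\le f(z)+\frac{\langle z,w\rangle}{f(z)}+\frac{\|w\|^2}{2\gamma}.
\]
Let $w_i=(\xi_{ik}a_i)_{k\le K}$ and $Z^{(i)}=w_1+\dots+w_i$, with $Z^{(0)}=0$. Since $\sum_k\xi_{ik}^2=1/p_{Y_i}-1$, we have $\sum_i\|w_i\|^2\le1/p_*$. Summing the last display gives
\[
\|Z\|\le f(Z)\le\gamma+\frac1{2\gamma p_*}+Q=\sqrt{2/p_*}+Q,\qquad Q=\sum_i\frac{\langle Z^{(i-1)},w_i\rangle}{f(Z^{(i-1)})}.
\]
The $i$th term of $Q$ is $\sum_ku_k\xi_{ik}$ with $u_k=\langle Z^{(i-1)}_k,a_i\rangle/f(Z^{(i-1)})$. This $u$ depends only on $Y_1,\dots,Y_{i-1}$, and $\|u\|\le\|a_i\|$. Applying (\ref{subg}) conditionally, we get $\E e^{hQ}\le e^{h^2/(4\lambda)}$ for all $h$. Hence $P(Q\ge y)\le e^{-\lambda y^2}$ for $y>0$. \eop

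\begin{lemma}\label{sums}
Let $V_1,\dots,V_n$ be i.i.d.\ centered Hilbert-valued variables.

(i) Let $m\ge1$ and $\E\|V_1\|^\alpha\le b^\alpha m/n$ for some $b>0$ and $\alpha\in[1,2]$. With probability at least $1-2e^{-m}$, every set $J$ with $|J|\ge n-m$ and $\max_{i\in J}\|V_i\|\le b$ satisfies $\|\sum_{i\in J}V_i\|\le5bm$.

(ii) Let $\E\|V_1\|^2\le1$ and $t\ge1$. With probability at least $1-4e^{-t}$, $\|\sum_iV_i\|^2\le Ct(n+\sum_i\|V_i\|^2)$.
\end{lemma}

\noindent\textbf{Proof.} (i) Put $\tilde V_i=V_i\ind(\|V_i\|\le b)$. Since $V_1$ is centered, $n\|\E\tilde V_1\|\le nb^{1-\alpha}\E\|V_1\|^\alpha\le bm$. Also $n\E\|\tilde V_1\|^2\le b^2m$. Lemma \ref{known}(iii), with bound $2b$, gives $\|\sum_i(\tilde V_i-\E\tilde V_i)\|\le3bm$ with probability at least $1-2e^{-3m/2}$. For $J$ as in the statement, $\sum_{i\in J}V_i$ differs from $\sum_i\tilde V_i$ by at most $m$ terms of norm at most $b$. The three bounds add to $5bm$.

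(ii) We use the standard symmetrization argument. Let $(V_i')$ be an independent copy of the sample. Consider the events
\begin{align*}
F&=\Big\{\big\|\textstyle\sum V_i\big\|>2\sqrt n+\sqrt{2t}\big[(\sum\|V_i\|^2)^{1/2}+2\sqrt n\big]\Big\},\\
F'&=\Big\{\big\|\textstyle\sum V_i'\big\|^2\le4n,\ \sum\|V_i'\|^2\le4n\Big\}.
\end{align*}
They are independent, and $P(F')\ge1/2$ by Markov's inequality. On $F\cap F'$ we have $\|\sum(V_i-V_i')\|^2>2t\sum\|V_i-V_i'\|^2$. By symmetry and Lemma \ref{known}(iv), this has probability at most $2e^{-t}$. Hence $P(F)\le4e^{-t}$. \eop

We next express (\ref{trim}) through sums of squares. Fix a group and drop the index $l$. By Schoenberg's theorem \cite{Sch38}, there is a continuous map $\phi$ into a Hilbert space $\cH$ with $\|\phi(\bi x)-\phi(\bi x')\|^2=\|\bi x-\bi x'\|$. Put $z_i=\phi(\bi X_i)$, $N=|S|$ and $N_k=|S_k|$. Let $\bar z$ and $\bar z_k$ be the means over $S$ and $S_k$, and set
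\[
T=\sum_{i\in S}\|z_i-\bar z\|^2,\qquad W_k=\sum_{i\in S_k}\|z_i-\bar z_k\|^2,\qquad B=T-\sum_kW_k=\sum_kN_k\|\bar z_k-\bar z\|^2.
\]
Under the assumptions of Theorem \ref{thm:tail}, on $\cE_\eta$,
\begin{equation}\label{Nk}
2\le np_k/2\le(1-2\eta)np_k\le N_k\le(1+\eta)np_k.
\end{equation}
We have $U(S)=2T/(N-1)$ and $U(S_k)=2W_k/(N_k-1)$. So the numerator of (\ref{trim}) is $2G/(N-1)$, where
\[
G=T-\sum_k\frac{N_k(N-1)}{N(N_k-1)}W_k.
\]
The coefficient of $W_k$ lies between $1$ and $1+1/(N_k-1)$. Hence, on $\cE_\eta$,
\begin{equation}\label{UV}
B-\frac{4T}{np_*}\le G\le B,\qquad\text{and}\qquad\hat\rho^{(m)}=G/T\ \text{ if }T>0.
\end{equation}

When $0<\Delta<\infty$, we rescale $\bi X$ so that $\Delta=2$ and translate $\phi$ so that $\E z_1=0$. With $\mu_k=\E(z_1\mid Y_1=k)$, we then have
\[
\E\|z_1\|^2=1,\qquad\rho=\sum_kp_k\|\mu_k\|^2=\min_{w\in\cH}\sum_kp_k\|\mu_k-w\|^2.
\]
Define
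\[
B_0=\min_{w\in\cH}\sum_kN_k\|\mu_k-w\|^2,\qquad D^2=\sum_kN_k\|\bar z_k-\mu_k\|^2.
\]
In the norm on $\cH^K$ with weights $N_k$, the numbers $\sqrt B$ and $\sqrt{B_0}$ are the distances of $(\bar z_k)$ and $(\mu_k)$ from the constant vectors. By the triangle inequality and (\ref{Nk}), on $\cE_\eta$,
\begin{equation}\label{B0}
|\sqrt B-\sqrt{B_0}|\le D,\qquad(1-2\eta)n\rho\le B_0\le(1+\eta)n\rho.
\end{equation}
From now on, let $V_i\in\cH^K$ have the entry $(p_*/p_{Y_i})^{1/2}(z_i-\mu_{Y_i})$ in position $Y_i$ and zero elsewhere. These vectors are i.i.d.\ and centered, with $\E\|V_i\|^2\le1$. By (\ref{Nk}), on $\cE_\eta$,
\begin{equation}\label{DV}
D^2=\sum_k\frac1{N_k}\Big\|\sum_{i\in S_k}(z_i-\mu_k)\Big\|^2\le\frac2{np_*}\Big\|\sum_{i\in S}V_i\Big\|^2.
\end{equation}

\begin{lemma}\label{ball}
If $1\le m<n/2$ and $P(\|z_1\|>h)\le m/(8n)$, then $\max_{i\in S}\|z_i\|\le3h$ with probability at least $1-e^{-m}$.
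\end{lemma}

\noindent\textbf{Proof.} Call $i$ good if $\|z_i\|\le h$. The probability that $m$ or more indices are not good is at most $(m/8)^m/m!\le(e/8)^m\le e^{-m}$. Suppose that at least $n-m>n/2$ indices are good. Each good index has $R_i\le4h^2$. Since $S$ carries the $n-m$ smallest values of $R_i$, every $i\in S$ has $R_i\le4h^2$. For such an $i$, more than $n/2$ indices $j$ satisfy $\|z_i-z_j\|\le2h$. One of them is good, so $\|z_i\|\le3h$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:tail}.}

(a) Condition on the $n$ observations of the group. This fixes $S$ and leaves the labels i.i.d.\ with their original distribution. If $T=0$, the statistic is zero. Otherwise put $a_i=(z_i-\bar z)/\sqrt T$ for $i\in S$. Since $\sum_{i\in S}a_i=0$, the vector $Z$ of Lemma \ref{label} has entries $Z_k=p_k^{-1/2}\sum_{i\in S_k}a_i$. By (\ref{Nk}) and (\ref{UV}), on $\cE_\eta$,
\[
\hat\rho^{(m)}\le\frac BT=\sum_k\frac{p_k\|Z_k\|^2}{N_k}\le\frac{\|Z\|^2}{(1-2\eta)n}.
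\]
Lemma \ref{label} gives the claim.

(b) By Markov's inequality, Lemma \ref{ball} applies with $h^2=8n/m$. So, with probability at least $1-e^{-m}$,
\begin{equation}\label{rad}
\max_{i\in S}\|z_i\|^2\le72n/m.
\end{equation}
Also $\|\mu_k\|^2\le1/p_*\le n/(4m)$. Thus (\ref{rad}) implies $\|V_i\|\le9\sqrt{n/m}$ for all $i\in S$. Apply Lemma \ref{sums}(i) with $\alpha=2$ and $b=9\sqrt{n/m}$. Its conclusion is simultaneous in $J$, so it covers the random set $S$. By (\ref{DV}), on $\cE_\eta$ and outside a further event of probability $2e^{-m}$,
\begin{equation}\label{D}
D^2\le Cm/p_*.
\end{equation}
Now (\ref{B0}) gives $B_0\le(\sqrt B+D)^2\le B/(1-\eta)+D^2/\eta$, and hence
\[
B\ge(1-3\eta)n\rho-\frac{Cm}{\eta p_*}.
\]

For the denominator, (\ref{rad}) gives
\[
T\le\sum_{i\in S}\|z_i\|^2\le\sum_{i=1}^n\min(\|z_i\|^2,72n/m).
\]
The last sum has independent terms in $[0,72n/m]$ and mean at most $n$. By Chernoff's bound, it exceeds $(1+\eta)n$ with probability at most $e^{-\eta^2m/216}$. Outside the three exceptional events, (\ref{UV}) gives, on $\cE_\eta$,
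\[
\hat\rho^{(m)}\ge\frac B{(1+\eta)n}-\frac4{np_*}\ge(1-4\eta)\rho-\frac{Cm}{\eta np_*}.
\]
The first inequality also holds when $T=0$, since then $B=0$. The exceptional probabilities add to at most $4e^{-\eta^2m/216}$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:main}.}

Take $\eta=\varepsilon/20$. Since $\rho_l\le1$, (\ref{signal}) gives $m\le\eta np_*$ when $C_0\ge20$. By \textbf{A1} and (\ref{E}), $P(\cE_\eta)\to1$ and $\hat p_*/p_*\to1$ in probability. By (\ref{cont}), the threshold defining $\hat\cA$ lies between $(1+2\varepsilon/5)\rho^*$ and $(1+3\varepsilon/5)\rho^*$ with probability tending to one.

For large $C_0$ we have $4se^{-\eta^2m/216}\le4e^{-\eta^2m/432}\to0$. Theorem \ref{thm:tail}(b) and (\ref{signal}) then give, with probability tending to one,
\[
\min_{l\in\cA}\hat\rho_l^{(m)}\ge(1-\varepsilon/5)(1+\varepsilon)\rho^*+\Big(\frac45C_0-20C\Big)\frac m{\varepsilon np_*}\ge(1+3\varepsilon/5)\rho^*.
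\]
Hence $P(\cA\subseteq\hat\cA)\to1$.

In Theorem \ref{thm:tail}(a), take $t=(1+\varepsilon/10)L$. Since $np_*\rho^*\to\infty$, the level appearing there is
\[
\frac{1+\varepsilon/10}{1-\varepsilon/10}\{1+o(1)\}\rho^*\le\{1+2\varepsilon/9+o(1)\}\rho^*.
\]
This is below $(1+2\varepsilon/5)\rho^*$ for large $n$. Therefore
\[
\E\Big[\ind(\cE_\eta)\,\#\big\{l\in\cN:\hat\rho_l^{(m)}\ge(1+2\varepsilon/5)\rho^*\big\}\Big]\le re^{-t}=de^{-\varepsilon L/10}.
\]
As $L\to\infty$, Markov's inequality gives $P(|\hat\cA\cap\cN|>d/2)\to0$.

Suppose $|\hat\cA\cap\cN|\le d/2$. If at most $\lceil d/2\rceil$ groups lie outside $\cN$, then $|\hat\cA|\le d$, and so $\hat\cA\subseteq\hat\cA^*$. If $d=1$, then $\hat\cA\cap\cN$ is empty. This proves the last two assertions. \eop

\noindent\textbf{Proof of Theorem \ref{thm:low}.}

It suffices to use scalar predictors, since repeating a coordinate $q_l$ times does not change the GDC. Write $p=p_*$, and let $\zeta$ be the indicator of a class with probability $p$. Suppose that $X\in\{0,1\}$ depends on $Y$ only through $\zeta$. Since $|x-x'|=(x-x')^2$ on $\{0,1\}$, its GDC is
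\begin{equation}\label{bin}
\Var\{\E(X\mid Y)\}/\Var(X)=\mathrm{corr}^2(X,\zeta).
\end{equation}

(a) We show that the infimum of $P(\cA\subseteq\tilde\cA)$ over the distributions described tends to zero. By passing to subsequences, we may assume $p\to p_0\in[0,1/2]$. If $p_0>0$, then $\rho^*\to0$. Put $\rho=(1-\varepsilon)\rho^*$. For $u\in(p,1)$, let
\[
\kl(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p},\qquad\chi^2=\frac{(u-p)^2}{p(1-p)},\qquad\nu=\frac\rho{\chi^2}.
\]
For $p<1/2$ and $u=1-p$, the ratio $\kl(u,p)/\chi^2$ equals $\lambda$. If $p_0<1/2$, we take this $u$. For $p=1/2$, the ratio tends to $1/2$ as $u\downarrow1/2$. So if $p_0=1/2$, we take a fixed $u>1/2$ for which the ratio is eventually at most $(1+\varepsilon/4)\lambda$. In all cases $u-p$ is bounded away from zero. Hence $\nu=O(\rho p)$, which is $o(\lambda)$ by (\ref{lam}). For large $n$,
\begin{equation}\label{ratio}
\kl(u,p)/\chi^2+\nu\le(1+\varepsilon/2)\lambda.
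\end{equation}

Put $\theta=\nu/(1+\nu)$ and $u_0=p-\nu(u-p)$. Then
\[
u_0/p=1-\rho(1-p)/(u-p)\ge\varepsilon/2
\]
for large $n$. Indeed, either $\rho\to0$, or $p\to0$ and $\rho\le1-\varepsilon$. Let $X$ be Bernoulli$(\theta)$, with $P(\zeta=1\mid X=1)=u$ and $P(\zeta=1\mid X=0)=u_0$. Then $P(\zeta=1)=p$. Given $\zeta=0$, draw $Y$ independently of $X$ with the prescribed relative probabilities. By (\ref{bin}), the GDC of $X$ is $\nu\chi^2=\rho$.

Let $\Lambda$ be the log likelihood ratio of one pair $(X,Y)$ against the product of its marginals. Using $\kl(u_0,p)\le(p-u_0)^2/\{p(1-p)\}=\nu\rho$ and (\ref{ratio}), we get
\[
n\E\Lambda=n\{\theta\,\kl(u,p)+(1-\theta)\kl(u_0,p)\}\le n\rho(1+\varepsilon/2)\lambda\le(1-\varepsilon/2)L.
\]
On $\{X=1\}$, which has probability $O(\rho p)$, we have $|\Lambda|=O\{\log(1/p)\}$. On $\{X=0,\zeta=1\}$, which has probability at most $p$, we have $|\Lambda|\le(p-u_0)/u_0=O(\rho)$. On $\{X=0,\zeta=0\}$, we have $|\Lambda|\le2(p-u_0)=O(\rho p)$. By (\ref{lam}) and \textbf{A2},
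\[
n\E\Lambda^2=O\{n\rho p\log^2(1/p)\}=O\{L\log(1/p)\}=o(L^2).
\]
By Chebyshev's inequality, the log likelihood ratio of $n$ pairs exceeds $(1-\varepsilon/4)L$ with probability $o(1)$.

Under $P_0$, let all $r$ predictors be i.i.d.\ Bernoulli$(\theta)$ and independent of $Y$. Under $P_j$, let predictor $j$ and $Y$ have the joint law above, with the other predictors unchanged and independent of this pair. Then $\cA=\{j\}$ under $P_j$. A change of measure gives
\[
\frac1r\sum_{j=1}^rP_j(j\in\tilde\cA)\le o(1)+\frac{e^{(1-\varepsilon/4)L}}r\sum_{j=1}^rP_0(j\in\tilde\cA)\le o(1)+e^{-\varepsilon L/4}\to0.
\]
The index $j$ with the smallest term gives the required distribution.

(b) Put $a=\log s/(4np)\le1/2$. Choose $\cA$ uniformly among the sets of size $s$. Given $Y$, let the active predictors be independent Bernoulli$(a\zeta)$, and let the others be zero. By (\ref{bin}), each active GDC is $a(1-p)/(1-ap)\ge a/2$.

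Since $np\to\infty$, the chosen class has at most $3np/2$ observations with probability tending to one. Given such labels, the active predictors vanish on the whole sample independently, each with probability at least $e^{-3anp}=s^{-3/4}$. So at least one of them vanishes, except with probability $\exp(-s^{1/4})$. Given the data, the vanishing active predictors form a uniformly distributed subset of all vanishing predictors, of which there are at least $r-s$. The average of $P(\cA\subseteq\tilde\cA)$ over $\cA$ is therefore at most $o(1)+d/(r-s)\to0$. If nonconstant predictors are desired, replace the inactive ones by independent Bernoulli$\{(nr)^{-2}\}$ variables. This changes each probability by at most $1/(nr)$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:unif}.}

Take $c_0\le1/48$ and $\eta=\sqrt{3x}$. Then $\eta\le1/4$, $np_*\ge4$, $t\le\eta np_*$ and $P(\cE_\eta^c)\le2Ke^{-t}$. We work on $\cE_\eta$. For both $m=0$ and $m=t$, (\ref{B0}) gives
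\begin{equation}\label{Bdev}
|B-n\rho|\le2\eta n\rho+2\sqrt{B_0}\,D+D^2\le C\big(n\sqrt{\rho x}+\sqrt{n\rho}\,D+D^2\big).
\end{equation}

(a) Here $m=0$, and
\[
\sum_i\|V_i\|^2\le\sum_i\|z_i-\mu_{Y_i}\|^2=\sum_kW_k+D^2\le T+D^2.
\]
By (\ref{DV}) and Lemma \ref{sums}(ii), $D^2\le Cx(n+T+D^2)$ outside an event of probability $4e^{-t}$. For small $c_0$, this gives $D^2\le Cx(n+T)$. Then (\ref{UV}) and (\ref{Bdev}) yield
\[
|G-n\rho|\le C(n+T)(\sqrt{\rho x}+x).
\]
The claim follows because $\widehat{\gCov}=2G/(n-1)$, $\hat\Delta=2T/(n-1)$, $\gCov=2\rho$, $\Delta=2$ and $1/n\le x$.

(b) Here $m=t$. As before, (\ref{rad}) and (\ref{D}) hold outside an event of probability $3e^{-t}$. By (\ref{Bdev}),
\begin{equation}\label{Bfin}
|B-n\rho|\le Cn(\sqrt{\rho x}+x).
\end{equation}
It remains to control $T$. Jensen's inequality gives $M\ge1$ and
\[
\E\|z_1\|^{2\alpha}\le\E\|z_1-z_2\|^{2\alpha}\le(2M)^\alpha.
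\]
So Lemma \ref{ball} applies with $h^2=2M(8n/t)^{1/\alpha}$. Outside an event of probability $e^{-t}$, the centered variables $y_i=\|z_i\|^2-1$ satisfy $|y_i|\le9h^2$ on $S$. Also $\E|y_1|^\alpha\le(3M)^\alpha\le(9h^2)^\alpha t/n$.

Apply Lemma \ref{sums}(i) to the $y_i$ with $b=9h^2$. Apply it also to the $z_i$, with exponent $2$ and $b=9\sqrt{n/t}$, using (\ref{rad}). Outside an event of probability $4e^{-t}$,
\[
\Big|\sum_{i\in S}y_i\Big|\le45h^2t\le Cn\delta,\qquad\Big\|\sum_{i\in S}z_i\Big\|^2\le Cnt.
\]
Since
\[
T=(n-t)+\sum_{i\in S}y_i-\frac1{n-t}\Big\|\sum_{i\in S}z_i\Big\|^2
\]
and $t/n\le\delta$, we obtain $|T-n|\le Cn\delta$. For small $c_0$, this implies $T\ge n/2$. By (\ref{UV}),
\[
|\hat\rho^{(t)}-\rho|\le\frac{|B-n\rho|}T+\rho\,\frac{|T-n|}T+\frac4{np_*},
\]
and (\ref{Bfin}) completes the bound. The exceptional probabilities add to at most $(2K+8)e^{-t}\le6Ke^{-t}$. \eop

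\noindent\textbf{Proof of Corollary \ref{cor}.}

Since $K\le n^\tau/c_1$, a factor $K$ can be absorbed in each exponential by decreasing $b$.

(a) We have $m/(np_*)\le b_0n^{-\kappa}/c_1$ and $\lambda\ge p_*\log2$. Apply Theorem \ref{thm:tail} with $\eta=1/16$ and $t=m$. For small $b_0$ and large $n$, the level in its part (a) is at most $cn^{-\kappa}$. For $l\in\cA$, the level in its part (b) is at least $cn^{-\kappa}$. Now use (\ref{E}) and union bounds over $\cN$ and $\cA$.

(b) Apply Theorem \ref{thm:unif}(b) with $t=m$ and $\alpha=2$. Then $x\le b_0n^{-2\kappa}/c_1$ and $\delta\le M\sqrt x$, so the error is less than $cn^{-\kappa}$ for small $b_0$. Take a union bound over the groups.

(c) The variables $\|\bi X_{(l)1}-\bi X_{(l)2}\|/\Delta_l$ are uniformly sub-exponential. By Hoeffding's representation \cite[Section 5]{Hoe63}, the moment generating function of $\hat\Delta_l/\Delta_l$ is at most that of an average of $\lfloor n/2\rfloor$ independent such variables. Bernstein's inequality gives, for some fixed $b'>0$,
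\[
P(|\hat\Delta_l/\Delta_l-1|>y)\le2e^{-b'ny^2},\qquad0<y\le1.
\]
Let $t$ be the value of $m$ in (a) or (b), and take $y=\sqrt{x/b'}$. Then $y\le1/2$ for small $b_0$, and $b'ny^2\ge t$. Together with Theorem \ref{thm:unif}(a), this gives
\[
|\hat\rho_l-\rho_l|\le C'(\sqrt{\rho_lx}+x)
\]
with probability at least $1-7Ke^{-t}$, where $C'$ does not depend on $n$, $l$ or $b_0$. Statement (b) follows as before. The inclusion of $\cA$ in (a) follows from $C'\sqrt{\rho_lx}\le\rho_l/4+C'^2x$. The assertion about $\cN$ follows from Theorem \ref{thm:tail}(a) without trimming. \eop

\end{document}
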